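# Only Permutation Equilibria: Peer Prediction for Two Heterogeneous Agents Answering One Question

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer prediction pays agents for answers that nobody can check. Schoenebeck and Yu gave detail-free mechanisms for three heterogeneous agents and one question in which truth-telling has the highest welfare of all equilibria. Their mechanisms still have uninformative equilibria, and their payments are unbounded.

We give a detail-free mechanism whose Bayesian Nash equilibria, including mixed and asymmetric ones, are **exactly truth-telling and its relabelings**. No truthful detail-free mechanism has fewer. It works for **two or more agents** with finite signals, pays in **[0, 1]**, and covers every full-support prior on which strict truthfulness is possible. With probability arbitrarily close to one it asks only for signals. Truth-telling survives a small chance of arbitrary misbehavior, and any approximate equilibrium with nearly truthful welfare is close to a relabeling.

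For **continuous signals** other equilibria are unavoidable. There we give a bounded mechanism in which only deterministic relabelings can tie with truth-telling.

**Keywords:** Peer prediction · Equilibrium selection · Higher-order beliefs

## 1 Introduction

Many useful judgments cannot be verified. Suppose two radiologists examine one scan, and we want each to tell us how severe the case looks. Their impressions are correlated, so we can pay each according to how her report relates to the other's. The radiologists understand this correlation, but we do not.

A well-designed payment makes honesty an equilibrium. Usually it is also an equilibrium for both to ignore the scan. The standard response is *strong truthfulness*, which makes truth-telling the equilibrium with the largest total expected payment and relies on the agents to select it. We aim to remove the need for this selection, and ask for the following properties.

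**Only Permutation Equilibria** In every equilibrium, each agent reports her signal under a fixed renaming. Thus no equilibrium loses information.

**Detail-Free** The mechanism knows the signal sets but not the prior.

**General Priors** Agents may be heterogeneous. Different signals need only induce different beliefs about the others.

**Few Agents, Rare Forecasts** Two agents suffice, and forecasts are requested only with a small probability $\varepsilon$.

**Bounded Payments** Every payment lies in $[0,1]$, whatever is reported.

### 1.1 Related Work

| | # agents | Heterogeneous | Bounded payments | Strongly truthful | Only permutation equilibria |
|---|---|---|---|---|---|
| BTS [20] | ∞ | | | ✓ | |
| Disagreement [14] | 6 | | ✓ | among symmetric equilibria | |
| Differential Peer Prediction [23] | 3 | ✓ | | ✓ | |
| Mechanisms 1 and 2 | 2 | ✓ | ✓ | ✓ | ✓ |

**Single Task Setting** With a known prior, Miller et al. [19] make truth-telling a strict equilibrium, and Kong et al. [13] make it the best-paid one for binary signals. Prelec's Bayesian Truth Serum (BTS) [20] replaces knowledge of the prior with forecasts from an infinite population. Kong and Schoenebeck [14] treat finitely many homogeneous agents, and Zhang and Chen [26] obtain truthfulness for heterogeneous ones.

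The closest work is Differential Peer Prediction (DPP) by Schoenebeck and Yu [23]. It is strongly truthful for three agents whose prior has full support and is second order stochastic relevant. It collects two of the three signals, and uniformly random reports with uniform forecasts form an equilibrium of it. Prelec [21] gives a two-player relative of BTS, so the use of two agents is not by itself new.

**Removing Equilibria** Waggoner and Chen [25] observe that any equilibrium of the game without signals is an uninformative equilibrium of the mechanism. One exists if the report sets are finite, or if they are compact and payments are continuous [7]. Matsushima and Noda [18] obtain uniqueness by introducing a preference for honesty. Our agents care only about money, and we use a discontinuous payment instead. To our knowledge, no earlier detail-free mechanism for such agents has only permutation equilibria.

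Removing an unwanted profile by a game with no equilibrium is a standard device of implementation theory [9], and it has been criticized when agents lack best responses [10]. In Mechanisms 1 and 2 best responses always exist. Higher-order beliefs have been used by Brooks [2] to extract common knowledge and by Chen et al. [4] to aggregate information.

**Continuous Single Task Setting** The mechanisms of [16, 22] need homogeneous agents. DPP allows heterogeneous agents under a uniform second order relevance condition, but some randomized strategies then tie with truth-telling.

**Multi-task Setting** Stronger incentives are available when agents answer many similar questions [6, 12, 15, 24] or rank several items [3]. These mechanisms have finite report sets, so they also have uninformative equilibria.

### 1.2 Our Contributions

- We determine all equilibria of Mechanism 1: they are the permutation profiles (Theorem 1). This strengthens the equilibrium guarantee of [23] while using fewer agents, a weaker assumption on the prior, and bounded payments. The theorem also covers approximate equilibria and noisy agents.
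- We obtain the same set of equilibria when each forecast is a single probability (Theorem 2).
- For general signal spaces we obtain strong truthfulness with bounded payments and no randomized ties (Theorem 3).
- We show that uninformative approximate equilibria cannot be removed, and that non-permutation equilibria cannot be removed on infinite signal spaces (Sect. 4).

These gains have a cost. With probability $\varepsilon$, two agents submit forecasts in addition to their signals, and these include forecasts of forecasts. The strength of the incentives is proportional to $\varepsilon$.

### 1.3 Summary of Our Techniques

**Dictionaries** One agent forecasts her peers' reports. A second agent forecasts her report and her forecast jointly. In equilibrium, this second forecast lists every belief the first agent might hold. We turn the list into a dictionary with one belief per label, and score a label as if it were the corresponding belief. Each signal then has exactly one best label. If the list is too short, we use a payment that no reporting rule can sustain in equilibrium.

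**Information Monotonicity** To control approximate equilibria we follow [14, 15, 23] and make welfare a measure of information. We cancel each expected score by a charge that its payer cannot influence, and then add a bonus computed from a forecast. The scoring rule therefore need not be logarithmic. The bonus uses a simulated copy of the peers, which takes the place of DPP's third agent.

## 2 Preliminaries

### 2.1 Peer Prediction Mechanism

There are $n\ge2$ risk-neutral agents. Agent $i$ observes a signal $X_i\in\mathcal X_i=\{1,\dots,k_i\}$, where $k_i\ge2$. The signals have a common prior $P$ with full support. Let $N=\prod_i k_i$ and $\mathcal Y_i=\prod_{l\ne i}\mathcal X_l$. When $i$ is clear, $p_a$ denotes the law of $X_{-i}$ given $X_i=a$.

**Definition 1.** *The prior is **stochastic relevant** if $p_a\ne p_{a'}$ for every agent $i$ and all distinct $a,a'\in\mathcal X_i$.*

The second order relevance of [23] implies this condition. The converse fails, for example for Markov chains $X_1\to X_2\to X_3$.

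Each agent reports a *label* $r_i\in\mathcal X_i$ and may later be asked for forecasts. A strategy consists of a label rule $\theta_i(x\mid a)$ and possibly random forecast rules. Agents randomize independently. We write $R_i$ for the random label, and $q_a$ for the law of $R_{-i}$ given $X_i=a$. The *welfare* $W(\sigma)$ of a profile $\sigma$ is the expected sum of payments.

A profile is an *$\eta$-equilibrium* if no agent can gain more than $\eta$ ex ante by deviating. For $\eta=0$ it is a *Bayesian Nash equilibrium*. An equilibrium is *strict* if every deviation that changes a report with positive probability lowers the deviator's expected payment.

A forecast is *calibrated* if it is the correct conditional law or probability, given the forecaster's information and the others' strategies. In a *permutation profile*, each $\theta_i$ is a permutation and all forecasts are calibrated. *Truth-telling*, denoted $\tau$, uses the identity permutations. We identify strategies that agree almost surely in play.

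A mechanism is *truthful* if $\tau$ is a strict equilibrium. It is *strongly truthful* if, moreover, $W(\sigma)\le W(\tau)$ for every equilibrium $\sigma$, with equality only at permutation profiles.

Two limits are known [14, 26]. If $p_a=p_{a'}$, the two signals have the same best responses, so no mechanism is truthful. Also, a permutation profile is truth-telling for a renamed prior, so it is an equilibrium of every truthful detail-free mechanism.

### 2.2 Proper Scoring Rules

We use quadratic scores [8]. Let $\mathcal P(\Omega)$ be the set of probability measures on $\Omega$. A *feature map* is a Borel map $\psi$ from $\Omega$ to the unit ball of $\ell^2$, with nonnegative coordinates, such that $\psi(p):=\int\psi\,dp$ determines $p$. Norms and inner products of measures are those of their images under $\psi$. Define
$$\mathrm{QS}[\omega,\hat p]=2\langle\psi(\omega),\psi(\hat p)\rangle-\|\hat p\|^2\in[-1,1].$$
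This rule is strictly proper, since
$$\mathbb E_{\omega\sim p}\,\mathrm{QS}[\omega,\hat p]=\|p\|^2-\|p-\hat p\|^2. \tag{1}$$

On a finite set we use indicator vectors, so the norm is Euclidean. On $\mathcal Y_j\times\mathcal P(\mathcal Y_i)$ we use
$$\psi(r,q)=\Big(\mathbf 1[r=s]\,q^\alpha/\sqrt{e\,\alpha!}\Big)_{s\in\mathcal Y_j,\ \alpha\in\mathbb Z_{\ge0}^{\mathcal Y_i}}, \tag{2}$$
in multi-index notation. Its squared norm is $e^{\|q\|^2-1}\le1$, and moments determine a measure on a simplex. Both choices give scores that are unchanged when labels are renamed.

### 2.3 Information Theory

Logarithms are natural. We use three facts from [5].

- **Chain rule:** $I(U,V;Z)=I(U;Z)+I(V;Z\mid U)$.
- **Data processing:** $I(U;Z)\le I(U;V)$ if $U\to V\to Z$ is a Markov chain.
- **Pinsker's inequality:** $D_{KL}(p\|p')\ge\frac12\|p-p'\|_1^2$.

The first two also hold conditionally.

Write $I(J)$ for the mutual information of a joint law $J$ on $\mathcal X_i\times\mathcal Y_i$. Since $\int_0^1(1+\log t)^2dt=1$, Cauchy–Schwarz gives $|s\log s-s'\log s'|\le|s-s'|^{1/2}$ on $[0,1]$. Mutual information is a signed sum of three entropies, each with at most $N$ terms. Hence
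$$|I(J)-I(J')|\le3\sqrt{N\|J-J'\|_1}. \tag{3}$$

## 3 Speakers and Interpreters: Removing Unwanted Equilibria

Fix $\varepsilon\in(0,1]$. All our mechanisms first collect the labels. With probability $1-\varepsilon$ they then pay everyone $1/2$ and stop. Otherwise they hold an *interview*, which involves no verification and has two roles:

- the **speaker** $i$ is chosen uniformly and forecasts her peers' labels;
- the **interpreter** $j=i+1 \pmod n$ forecasts what the speaker says.

These two agents are told their roles, and all others receive $1/2$. In Mechanisms 1 and 2, nobody sees another agent's report.

### 3.1 The Interpreter Mechanism

Write $k=k_i$. The speaker reports a forecast $q\in\mathcal P(\mathcal Y_i)$ of $r_{-i}$. The interpreter reports a forecast $\rho$ of the pair $(r_{-j},q)$. Note that $r_{-j}$ includes the speaker's label.

Call $\rho$ *degenerate* if its $q$-marginal is supported on fewer than $k$ points. Otherwise define the *dictionary* $D_\rho:\mathcal X_i\to\mathcal P(\mathcal Y_i)$ as follows.

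1. Let $(c_1,\dots,c_k)\in\mathcal P(\mathcal Y_i)^k$ be the lexicographically first minimizer of $\int\min_l\|q-c_l\|\,d\rho$.
2. Assign each $q$ to its nearest center $c_l$, breaking ties by index. Let $m_l$ be the $\rho$-mean of $r_i$ given that $q$ is assigned to $c_l$, or $0$ if this event is null.
3. Sort the centers by increasing $m_l$, breaking ties by index. Let $D_\rho(x)$ be the $x$-th center.

The objective in step 1 is jointly continuous on a compact space, so this minimizer exists and is Borel in $\rho$. The *label score* is
$$L(r,\rho)=\begin{cases}\mathrm{QS}[r_{-i},D_\rho(r_i)]&\text{if $\rho$ is not degenerate},\\ \mathbf 1[r_i=2]&\text{if $\rho$ is degenerate and }\rho(r_i=1)>0,\\ \mathbf 1[r_i=1]&\text{if $\rho$ is degenerate and }\rho(r_i=1)=0.\end{cases}$$

Two further quantities serve only to adjust welfare. They depend on the interpreter's reports alone:
$$\bar L(r_j,\rho)=\sum_{s\in\mathcal Y_j}\rho(r_{-j}=s)\,L((s,r_j),\rho),\qquad J_\rho(x,y)=\int\mathbf 1[r_i=x]\,q(y)\,d\rho .$$

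> **Mechanism 1** The Interpreter Mechanism
>
> 1. Collect the labels. With probability $1-\varepsilon$, pay everyone $1/2$ and stop.
> 2. Choose the speaker $i$ and interpreter $j$. They report $q$ and $\rho$.
> 3. Pay the speaker $\frac12+\frac{s_i}{8}$, where
> $$s_i=\mathrm{QS}[r_{-i},q]+L(r,\rho)-\bar L(r_j,\rho)-\|\rho\|^2+\frac{I(J_\rho)}{\log N}.$$
> 4. Pay the interpreter $\frac12+\frac{s_j}{8}$, where $s_j=\mathrm{QS}[(r_{-j},q),\rho]-\|q\|^2$.

Since $|s_i|,|s_j|\le4$, all payments lie in $[0,1]$.

Let $\mu=\min_xP(x)$, and let $\Delta$ be the least value of $\|p_a-p_{a'}\|_1$ over all agents and distinct signals. We measure the distance from a label rule to the permutations $\pi$ by
$$d(\theta_i)=\min_\pi\max_a\big(1-\theta_i(\pi(a)\mid a)\big).$$

**Theorem 1.** *Let $n\ge2$, and let $P$ be stochastic relevant with full support on a finite set. Mechanism 1 has the following properties.*

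1. *Every permutation profile is a strict Bayesian Nash equilibrium and pays each agent the same as truth-telling.*
2. *There are no other Bayesian Nash equilibria.*
3. *If no agent can gain more than $\eta$ in $\sigma$ by changing her forecasts, and in particular if $\sigma$ is an $\eta$-equilibrium, then*
$$W(\sigma)\le W(\tau)-\frac{\varepsilon\mu\Delta^2}{128\,n\log N}\sum_id(\theta_i)+\varepsilon N\Big(\frac{8n\eta}{\varepsilon}\Big)^{1/4}.$$
4. *There is $\gamma_0>0$, depending on $P$, with the following property. Suppose each agent is independently and unobservably replaced, with probability $\gamma<\gamma_0$, by one who follows an arbitrary fixed strategy. Then true labels with calibrated forecasts are still a strict equilibrium for the agents who are not replaced.*

The main difficulty is that $\rho$ depends on the interpreter's signal. If the dictionary varied with that signal, a false label might predict $r_{-i}$ better than the speaker's own belief does. The next lemma rules this out for all label rules.

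**Lemma 1 (The dictionary is common knowledge).** *Suppose forecasts are calibrated, and let $\rho_b$ be the interpreter's forecast when $X_j=b$.*

1. *If $q_1,\dots,q_k$ are distinct, no $\rho_b$ is degenerate, and there is a permutation $\pi$ with $D_{\rho_b}(\pi(a))=q_a$ for all $a$ and $b$. If $\theta_i$ is a permutation, then $\pi=\theta_i$.*
2. *Otherwise every $\rho_b$ is degenerate, and $\rho_b(r_i=1)>0$ exactly when $\Pr[R_i=1]>0$.*

In the first case the speaker strictly prefers to play $\pi$. In the second she wants to use label 1 exactly when she never uses it, which cannot happen in equilibrium. Full proofs are in Appendix A.

### 3.2 One-Number Forecasts

The interview can be reduced to one probability from each participant. Each privately receives a question from the table below. The speaker answers $z_i\in[0,1]$ and the interpreter answers $z_j\in[0,1]$.

| Question | Asked of | Event whose probability is requested |
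|---|---|---|
| $F(y)$ | speaker | $r_{-i}=y$ |
| $U(x)$ | interpreter | $r_i=x$ |
| $V(x,x',y,t)$ | interpreter | the speaker was asked $F(y)$, and either $r_i=x$ and $z_i\le t$, or $r_i=x'$ and $z_i>t$ |
| $S(x,x')$ | speaker | the interpreter was asked $V(x,x',y,t)$ for some $y,t$, and $z_j=0$ |
| $C(x)$ | interpreter | the speaker was asked $S(x,x')$ for some $x'<x$, and $z_i=0$ |

The two questions are drawn independently. For each role we choose one of its letters uniformly and then choose the parameters uniformly. Here $x\ne x'$ lie in $\mathcal X_i$, $y\in\mathcal Y_i$, and $t\in[0,1]$. Each row refers only to earlier rows, so the label rules determine all calibrated answers.

The label score rewards unused labels, penalizes confusable labels, and otherwise treats a label as a bet, in the spirit of [1]:
$$L'=\begin{cases}6k\,\mathbf 1[r_i=x]&\text{if $U(x)$ is asked and }z_j=0,\\ -3k\,\mathbf 1[r_i=x]&\text{if $C(x)$ is asked and }z_j>0,\\ (\mathbf 1[r_i=x]-\mathbf 1[r_i=x'])(\mathbf 1[r_{-i}=y]-t)&\text{if $V(x,x',y,t)$ is asked and }z_j=0,\\ 0&\text{otherwise.}\end{cases}$$

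> **Mechanism 2** The One-Number Interpreter Mechanism
>
> 1. Collect the labels. With probability $1-\varepsilon$, pay everyone $1/2$ and stop.
> 2. Choose $i$ and $j$ and ask each one question. Let $Z_i,Z_j$ be the indicators of their events.
> 3. Pay the speaker $\frac12+\frac1{12k}\big(L'-(z_i-Z_i)^2\big)$.
> 4. Pay the interpreter $\frac12-\frac1{12k}(z_j-Z_j)^2$.

**Theorem 2.** *Under the assumptions of Theorem 1, Mechanism 2 pays in $[0,1]$ and satisfies parts 1 and 2 of that theorem.*

The proof is in Appendix B. This mechanism tests for exact zeros even under truth-telling, and we do not claim parts 3 and 4 for it.

### 3.3 General Signal Spaces

Now let each $\mathcal X_i$ be a standard Borel space. As in [23], assume that $P$ has a positive density with respect to a product measure. Fix versions of the posteriors $p_a$, each equivalent to the product of the other agents' marginals. Definition 1 refers to these versions. A *permutation* now means a deterministic label rule that is one-to-one outside a null set.

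On any standard Borel space we use the feature map $(2^{-m/2}\mathbf 1_{E_m})_{m\ge1}$, where $(E_m)$ enumerates a countable generating algebra.

The interpreter's forecast $\rho$ now concerns $(r_i,q)$. Call $\rho$ *matched* if each coordinate is $\rho$-almost surely a Borel function of the other. Let $h(q,q')=1-\int\sqrt{dq\,dq'}\in[0,1]$ be the squared Hellinger distance, and put
$$H(\rho)=\iint h(q,q')\,d\rho\,d\rho .$$
Checking labels against forecasts goes back to [14, 22], and rewarding Hellinger diversity to [14]. Here both are read from one agent's second-order forecast, so homogeneity is not needed.

> **Mechanism 3** The Interpreter Mechanism for General Signals
>
> 1. Collect the labels. With probability $1-\varepsilon$, pay everyone $1/2$ and stop.
> 2. Choose $i$ and $j$. They report $q$ and $\rho$.
> 3. Show $r_i$ to the interpreter, who then reports a guess $\hat q$ of $q$.
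> 4. Pay the speaker $\frac12+\frac{s_i}{12}$, where
> $$s_i=\mathrm{QS}[r_{-i},q]+\mathrm{QS}[r_{-i},\hat q]-\|\rho\|^2+H(\rho)+3\cdot\mathbf 1[\rho\text{ is matched}].$$
> 5. Pay the interpreter $\frac12+\frac{s_j}{12}$, where $s_j=\mathrm{QS}[(r_i,q),\rho]-\|\hat q-q\|^2-2\|q\|^2$.

Under truth-telling the guess is $\hat q=p_{r_i}$.

**Theorem 3.** *For $n\ge2$ and every stochastic relevant prior with a positive density, Mechanism 3 pays in $[0,1]$ and is strongly truthful.*

In particular, an equilibrium with a randomized label rule has strictly lower welfare, even if the signal can be recovered from the label. This closes the gap between the finite and continuous guarantees in [23]. The proof is in Appendix C.

## 4 Equilibria That Cannot Be Removed

Part 3 of Theorem 1 and Theorem 3 rank unwanted profiles without eliminating them. In both cases elimination is impossible.

**Proposition 1.** *Suppose a mechanism on finite signal sets pays in $[0,1]$ and is truthful for every stochastic relevant prior with full support. For every such prior and every $\eta>0$, it has an $\eta$-equilibrium in which all reports are independent of the signals.*

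**Proposition 2.** *Suppose all signal spaces are infinite and a mechanism is truthful for some prior satisfying the assumptions of Theorem 3. Then it has a non-permutation equilibrium under some prior satisfying those assumptions.*

In both proofs, given in Appendix D, the agents imitate truth-telling under a different prior.

## 5 Conclusion

With finite signals, one question and two agents are enough to make every equilibrium fully informative, without knowledge of the prior and with bounded payments. It remains open whether one-number forecasts can achieve this while also tolerating noisy agents, as Mechanism 1 does.

## A Proofs in Sect. 3.1

Unless stated otherwise, expectations are conditional on an interview with speaker $i$ and interpreter $j$. Write $P(a\mid b)=\Pr[X_i=a\mid X_j=b]$, which is positive, and
$$\ell_a(x)=\mathbb E\big[L((x,R_{-i}),\rho)\mid X_i=a\big].$$

**Lemma 2.** *Fix the other agents' strategies. A strategy of agent $i$ is a best response if and only if her forecasts in both roles are almost surely calibrated and each signal $a$ uses only labels that maximize $\ell_a$.*

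*Proof.* Her own reports enter her payment in three places. Her forecast as speaker enters one quadratic score, and her forecast as interpreter enters another. Her label enters only $L$, and only when she is the speaker. Each of these terms has weight $\varepsilon/(8n)$.

No reports are disclosed. So, given her signal, the others' reports are independent of hers and have a law she cannot affect. The three terms can therefore be maximized separately, and (1) identifies the unique optimal forecasts. ∎

### A.1 Proof of Lemma 1

Under $\rho_b$, the pair $(r_i,q)$ has law
$$\sum_{a,x}P(a\mid b)\,\theta_i(x\mid a)\,\delta_{(x,q_a)}.$$
All $P(a\mid b)$ are positive. Hence the support of $q$ is $\{q_1,\dots,q_k\}$ for every $b$, and label 1 has positive mass exactly when some signal uses it. This proves part 2.

Suppose the $q_a$ are distinct. The objective in step 1 vanishes exactly at the orderings of $q_1,\dots,q_k$. So the chosen centers and their indices do not depend on $b$. The only support point assigned to the center $q_a$ is $q_a$ itself, and its mean label is $\sum_xx\,\theta_i(x\mid a)$. This does not depend on $b$ either.

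Let $\pi(a)$ be the position of $q_a$ after sorting. Then $D_{\rho_b}(\pi(a))=q_a$ for all $b$. If $\theta_i$ is a permutation, the mean label of $q_a$ is $\theta_i(a)$, so $\pi=\theta_i$. ∎

### A.2 Proof of Theorem 1, Parts 1 and 2

In the first case of Lemma 1, Eq. (1) gives
$$\ell_a(x)=\|q_a\|^2-\|q_a-q_{\pi^{-1}(x)}\|^2, \tag{4}$$
whose unique maximizer is $x=\pi(a)$.

**Truthfulness.** In a permutation profile, each $q_a$ is obtained from $p_a$ by the same permutation of coordinates. By stochastic relevance the $q_a$ are distinct. Thus (4) holds with $\pi=\theta_i$, and Lemma 2 shows that the profile is a strict equilibrium.

Relative to truth-telling, all labels, forecasts and dictionary entries are merely renamed. Scores, norms and mutual information are invariant under renaming, so the payments are unchanged.

**No other equilibria.** Take any equilibrium and any agent $i$. By Lemma 2 all forecasts are calibrated, so Lemma 1 applies.

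Suppose two of the $q_a$ coincide. If $\Pr[R_i=1]>0$, then $\ell_a(x)=\mathbf 1[x=2]$ for all $a$. The agent therefore always reports 2, a contradiction. If $\Pr[R_i=1]=0$, then $\ell_a(x)=\mathbf 1[x=1]$ for all $a$. She therefore always reports 1, again a contradiction.

So the $q_a$ are distinct. By (4) and Lemma 2, $\theta_i$ is the permutation $\pi$. ∎

### A.3 Proof of Theorem 1, Part 3

Draw $X'\sim p_{X_i}$, independently of everything else given $X_i$. Obtain $R'$ by applying the other agents' label rules to $X'$ with fresh randomness. Define
$$\Phi_i(\theta)=I(R_i;R'\mid X_j).$$

**Lemma 3.** *Under the hypothesis of part 3,*
$$\Big|W(\sigma)-\frac n2-\frac{\varepsilon}{8n\log N}\sum_i\Phi_i(\theta)\Big|\le\varepsilon N\Big(\frac{8n\eta}{\varepsilon}\Big)^{1/4}.$$

*Proof.* Put $\delta=\sqrt{8n\eta/\varepsilon}$. Since $W(\sigma)=\frac n2+\frac{\varepsilon}{8n}\sum_i\mathbb E[s_i+s_j]$, it suffices to show
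$$\big|\mathbb E[s_i+s_j]-\Phi_i(\theta)/\log N\big|\le8N\sqrt\delta. \tag{5}$$
The left side is at most 9 and $N\ge4$, so we may assume $\delta\le1$.

Let $q^*=q_{X_i}$, and let $\rho^*$ be the law of $(R_{-j},q)$ given $X_j$ under $\sigma$. By (1), switching to $q^*$ gains the speaker $\frac{\varepsilon}{8n}\mathbb E\|q-q^*\|^2$, and likewise for the interpreter and $\rho^*$. Both gains are at most $\eta$, so
$$\mathbb E\|q-q^*\|\le\delta,\qquad\mathbb E\|\rho-\rho^*\|\le\delta .$$

*Forecast scores.* We have $\mathbb E\big[\mathrm{QS}[R_{-i},q]-\|q\|^2\big]=2\,\mathbb E\langle q^*-q,q\rangle$, which is at most $2\delta$ in absolute value. The same bound holds for $\mathbb E\big[\mathrm{QS}[(R_{-j},q),\rho]-\|\rho\|^2\big]$.

*Label score.* Given $X_j$, the pair $(R_j,\rho)$ is independent of $R_{-j}$. Since $|L|\le1$,
$$|\mathbb E[L-\bar L]|\le\mathbb E\sum_s|\rho^*(r_{-j}=s)-\rho(r_{-j}=s)|\le\sqrt{eN}\,\delta .$$
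The last step is Cauchy–Schwarz on the coordinates of (2) with $\alpha=0$.

*Bonus.* Let $J^\circ(x,y)=\mathbb E[\mathbf 1[R_i=x]\,q^*(y)\mid X_j]$. This is the law of $(R_i,R')$ given $X_j$, so $\mathbb E\,I(J^\circ)=\Phi_i(\theta)$. There are at most $N^2$ coordinates of degree one in (2), whence
$$\|J_\rho-J_{\rho^*}\|_1\le\sqrt e\,N\|\rho-\rho^*\|.$$
Also $\|J_{\rho^*}-J^\circ\|_1\le\sqrt N\,\mathbb E[\|q-q^*\|\mid X_j]$. Together these give $\mathbb E\|J_\rho-J^\circ\|_1\le3N\delta$. By (3) and Jensen's inequality,
$$|\mathbb E\,I(J_\rho)-\Phi_i(\theta)|\le6N\sqrt\delta .$$

Since $\log N>1$, the total error is at most $(4+\sqrt{eN})\delta+6N\sqrt\delta\le8N\sqrt\delta$. This proves (5). ∎

**Lemma 4.** *For all label rules, $\Phi_i(\theta)\le\Phi_i(\tau)-\mu\Delta^2d(\theta_i)/16$.*

*Proof.* Given $(X_i,X_j)$, the label $R_i$ is independent of $X'$. Data processing and the chain rule therefore give
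$$\Phi_i(\theta)\le I(R_i;X'\mid X_j)=\Phi_i(\tau)-I(X_i;X'\mid R_i,X_j).$$
For each label $x$ in use, let $\bar p_{x,b}$ be the law of $X'$ given $R_i=x$ and $X_j=b$. Then
$$I(X_i;X'\mid R_i,X_j)=\sum_{x,b,a}\Pr[X_i=a,X_j=b]\,\theta_i(x\mid a)\,D_{KL}(p_a\|\bar p_{x,b}).$$
For each $(x,b)$, at most one $a$ has $\|p_a-\bar p_{x,b}\|_1<\Delta/2$. For every other $a$, Pinsker's inequality bounds the divergence below by $\Delta^2/8$. The sum is thus at least $\mu\Delta^2\kappa/8$, where
$$\kappa=\sum_x\Big(\sum_a\theta_i(x\mid a)-\max_a\theta_i(x\mid a)\Big)=\sum_x\Big(1-\max_a\theta_i(x\mid a)\Big).$$

If $\kappa\ge1/2$, then $d(\theta_i)\le1\le2\kappa$. Otherwise each $x$ has a signal $a_x$ with $\theta_i(x\mid a_x)\ge1-\kappa>1/2$. These signals are distinct, so $a_x\mapsto x$ is a permutation and $d(\theta_i)\le\kappa$. In both cases $\kappa\ge d(\theta_i)/2$. ∎

Part 3 follows by applying Lemma 3 to $\sigma$, applying it to $\tau$ with $\eta=0$, and using Lemma 4. ∎

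### A.4 Proof of Theorem 1, Part 4

**Lemma 5.** *Let $\rho_b$ be the interpreter's forecast under truth-telling. If $\rho^m\to\rho_b$ weakly, then $\rho^m$ is eventually nondegenerate and $D_{\rho^m}(a)\to p_a$ for every $a$.*

*Proof.* Let $B_a$ be the open ball around $p_a$ whose radius is one quarter of the least Euclidean distance between two of these posteriors. The sets $\{r_i=a,\ q\in B_a\}$ are open and disjoint. Their $\rho_b$-masses are $P(a\mid b)$, which sum to one. By weak convergence their $\rho^m$-masses tend to these values. In particular, $\rho^m$ is eventually nondegenerate.

The objective in step 1 is jointly continuous. So every limit point of the chosen centers is a minimizer for $\rho_b$, that is, an ordering of $p_1,\dots,p_k$. For large $m$ we can therefore name the centers $c_a^m$ so that $c^m_a\to p_a$ and all of $B_a$ is assigned to $c_a^m$. The mean label of $c_a^m$ then tends to $a$, so sorting eventually puts it in position $a$. ∎

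Suppose part 4 fails along a sequence $\gamma_m\to0$, for some replacement strategies. Let the remaining agents report true labels and calibrated forecasts.

With probability tending to one, nobody is replaced. Hence the speaker's calibrated forecasts tend to $p_a$, and the interpreter's tend weakly to $\rho_b$. By Lemma 5 and the bound $|L|\le1$,
$$\ell_a(x)\longrightarrow\|p_a\|^2-\|p_a-p_x\|^2 .$$
For large $m$, the true label is thus the unique maximizer for each of the finitely many agents and signals. Lemma 2 still applies, because a peer who may be replaced is just playing a mixed strategy. So the profile is a strict equilibrium, a contradiction. ∎

## B Proof of Theorem 2

Since $-3k\le L'\le6k$, payments lie in $[0,1]$.

An agent's answer affects her payment only through her squared error, and her label only through $L'$. Her event depends only on the other agents' questions and reports. As in Lemma 2, her best responses consist exactly of calibrated answers together with labels that maximize $\ell'_a(x)$, the expectation of $L'$ when she has signal $a$ and reports $x$.

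Fix any label rules, and suppose the answers are calibrated. Full support gives the following facts in turn. Facts 2 to 5 hold for every signal of the respondent.

1. A speaker with signal $a$ answers $q_a(y)$ to $F(y)$.
2. The answer to $U(x)$ is zero exactly when label $x$ is unused.
3. The answer to $V(x,x',y,t)$ is zero exactly when
$$q_a(y)>t\text{ for every $a$ that uses $x$,}\quad\text{and}\quad q_a(y)\le t\text{ for every $a$ that uses $x'$.} \tag{6}$$
4. The answer to $S(x,x')$ is zero exactly when (6) holds only on a null set of pairs $(y,t)$.
5. The answer to $C(x)$ is positive exactly when the answer to $S(x,x')$ is zero for some $x'<x$. In that case call $x$ *flagged*.

Each particular question $U(x)$ or $C(x)$ has probability $1/(3k)$. Therefore
$$3\ell'_a(x)=6\cdot\mathbf 1[x\text{ unused}]-3\cdot\mathbf 1[x\text{ flagged}]+\beta_a(x), \tag{7}$$
where $\beta_a(x)\in[-1,1]$ is the expected label score given a question of type $V$.

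**No other equilibria.** In (7), an unused label scores at least 2 and a used label at most 1. So in equilibrium every label is used.

Label 1 is never flagged and scores at least $-1$, while a flagged label that is used scores at most $-2$. So no label is flagged.

If one signal used two labels $x'<x$, then (6) would fail for all $(y,t)$, and $x$ would be flagged. Thus $\theta_i$ is deterministic and onto, and hence a permutation.

**Truthfulness.** Consider a permutation profile, and let $f_x=q_{\theta_i^{-1}(x)}$. These are distinct probability vectors, and (6) reads $f_{x'}(y)\le t<f_x(y)$. For any $x\ne x'$, this interval has positive length for some $y$. So no label is flagged or unused.

The ordered pairs $(x,x')$ and $(x',x)$ together contribute a signed integral to $\beta_a(x)$. With $c=1/(k(k-1)|\mathcal Y_i|)$,
$$\beta_a(x)=c\sum_{x'\ne x}\sum_y\int_{f_{x'}(y)}^{f_x(y)}(q_a(y)-t)\,dt=\frac c2\Big(\sum_{x'}\|q_a-f_{x'}\|^2-k\|q_a-f_x\|^2\Big).$$
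The unique maximizer is $x=\theta_i(a)$, so the profile is a strict equilibrium.

In such a profile, questions of type $C$ have answer and outcome zero. The rest of the mechanism treats labels symmetrically. Hence each agent's expected payment is the same in all permutation profiles. ∎

## C Proof of Theorem 3

We use two standard facts. A one-to-one Borel map between standard Borel spaces has a Borel image and a Borel inverse [11]. Applying the same Markov kernel to two measures does not increase $h$ [17].

The payments are Borel. Indeed, $h$ is the limit of its values on an increasing generating sequence of finite partitions. For the matching test, embed both coordinate spaces in $[0,1]$. A coordinate $U$ is a function of the other coordinate $V$ exactly when
$$\mathbb E_\rho\big(U-\mathbb E_\rho[U\mid\text{first $m$ binary digits of }V]\big)^2\longrightarrow0,$$
and each of these expectations is Borel in $\rho$. Since $|s_i|,|s_j|\le6$, payments lie in $[0,1]$.

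**Truthfulness.** The speaker's $q$ and the interpreter's $\rho$ affect their respective payments only through quadratic scores. They must therefore be calibrated in any best response. Against a truthful speaker, the unique best guess is $\hat q=p_{r_i}$.

A label affects its sender's payment only through $\mathrm{QS}[r_{-i},\hat q]$. If the others are truthful, reporting $x$ with signal $a$ gives this term expectation $\|p_a\|^2-\|p_a-p_x\|^2$. By stochastic relevance the unique maximizer is $x=a$. So $\tau$ is a strict equilibrium.

**Welfare.** In any equilibrium, $q=q_{X_i}$ and $\rho$ is the law of $(R_i,q_{X_i})$ given $X_j$. By the positive density, this conditional law has the same null sets as the unconditional law $\lambda_i$. So $\rho$ is almost surely matched if $\lambda_i$ is matched, and almost surely unmatched otherwise.

By (1), the expected scores for $q$ and $\rho$ are $\mathbb E\|q\|^2$ and $\mathbb E\|\rho\|^2$. Consequently
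$$\mathbb E[s_i+s_j]=\mathbb E\big[\mathrm{QS}[R_{-i},\hat q]-\|q\|^2-\|\hat q-q\|^2+H(\rho)\big]+3\cdot\mathbf 1[\lambda_i\text{ is matched}].$$
If $\lambda_i$ is unmatched, this is at most 2. If it is matched, the interpreter can compute $q$ from $r_i$, so $\hat q=q$ almost surely in equilibrium. The expression then equals $3+\mathbb EH(\rho)$.

Let $\tilde X_i$ be a conditionally independent copy of $X_i$ given $X_j$. Data processing gives
$$\mathbb EH(\rho)=\mathbb E\,h(q_{X_i},q_{\tilde X_i})\le\mathbb E\,h(p_{X_i},p_{\tilde X_i})=:H_i. \tag{8}$$
Under truth-telling, $\lambda_i$ is matched because $a\mapsto p_a$ is one-to-one, and so $\mathbb E[s_i+s_j]=3+H_i$. Summing over speakers shows that $W(\sigma)\le W(\tau)$ for every equilibrium $\sigma$.

**Equality.** Suppose $W(\sigma)=W(\tau)$. Then every $\lambda_l$ is matched and (8) is tight for every speaker. Each label is a function of its sender's forecast, so $R_l=f_l(X_l)$ almost surely for Borel maps $f_l$.

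Fix $i$ and let $f=(f_l)_{l\ne i}$, so that $q_a$ is the image of $p_a$ under $f$. The law of $(X_i,\tilde X_i)$ is equivalent to the product of its marginals. By Fubini's theorem there is an $a_0$ such that
$$h(q_a,q_{a_0})=h(p_a,p_{a_0})\quad\text{for almost every }a. \tag{9}$$
Let $w_a=dp_a/dp_{a_0}$ and $v_a=dq_a/dq_{a_0}$. Taking expectations under $p_{a_0}$, we have $v_a\circ f=\mathbb E[w_a\mid f]$. So (9) says
$$\mathbb E\sqrt{\mathbb E[w_a\mid f]}=\mathbb E\sqrt{w_a}.$$
Strict concavity of the square root forces $w_a=v_a\circ f$ almost surely.

Thus, outside a null set of signals, $q_a$ determines $p_a$, and hence determines $a$. Since $\lambda_i$ is matched, $f_i(a)$ determines $q_a$ outside a null set. So $f_i$ is one-to-one outside a null set, and $\sigma$ is a permutation profile. ∎

## D Proofs in Sect. 4

*Proof (Proposition 1).* Let $\nu$ be the uniform prior, and put $P_t=(1-t)\nu+tP$. Two signals of agent $i$ have different posteriors exactly when the corresponding rows of the prior, viewed as a matrix on $\mathcal X_i\times\mathcal Y_i$, have a nonzero $2\times2$ minor. For each pair of signals, some such minor is a polynomial in $t$ that is nonzero at $t=1$. So $P_t$ is stochastic relevant for all but finitely many $t$. Choose such a $t\in(0,1)$ with $t\le\eta/2$.

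Let each agent discard her signal, draw a uniform substitute, and play the truthful strategy for $P_t$. Her real signal is independent of what the others do, so she faces the game with prior $\nu$. For every profile, her expected payments under $\nu$ and $P_t$ differ by at most $t$. No deviation is profitable under $P_t$, so none gains more than $2t\le\eta$. ∎

*Proof (Proposition 2).* Let the mechanism be truthful for $P'$, and let $P''$ be a stochastic relevant prior with full support on $\{0,1\}^n$. Every infinite standard Borel space is isomorphic to its product with $\{0,1\}$. We may therefore regard $P'\otimes P''$ as a prior on the given signal spaces. It is stochastic relevant and has a positive density with respect to the product of its marginals.

Let every agent discard her bit and play the truthful strategy for $P'$. The bits are independent of the $P'$-signals and are ignored by the others, so a deviator can use hers only as private randomness. The profile is therefore an equilibrium. Its label rules merge the two values of the bit, so it is not a permutation profile. ∎
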